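# Sample covariances of ordered superpositions of separable matrices are Wishart mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n=\frac1nXX^*$, where $X=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2}$ is a Gaussian $p\times n$ matrix. We ask whether $S_n$ reveals the number $K$ of separable components. Suppose that the $B_r$ commute and have similarly ordered eigenvalues, while the $A_r$ are arbitrary. We prove that for all $n>p$ and all $K$, the matrix $S_n$ has exactly the law of the sample covariance of an i.i.d. Gaussian sample whose population covariance is random. Consequently, no test of separability based on $S_n$ has power above its level against these models. When $p/n\to c\le1$, their limiting spectral distribution (L.S.D.) is a classical Marchenko–Pastur law. The same holds for stationary Gaussian processes with a decreasing spectral density matrix. We also prove converses, in finite samples and in the limit. The proof yields a version of the Dixon–Anderson integral whose nodes are non-commuting matrices.

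## 1 Introduction

The spectrum of a large sample covariance matrix is well understood when the observations are i.i.d. (Silverstein, 1995), and when the data have a separable covariance (Zhang, 2006; Paul and Silverstein, 2009; Couillet and Hachem, 2014). To allow interaction between space and time, Hazarika and Paul (2025) studied the superposition

$$X=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2},\qquad S_n=\frac1nXX^*. \tag{1.1}$$

Here the $Z_r$ are independent $p\times n$ innovation matrices, and $A_r,B_r$ are positive semi-definite (p.s.d.). For commuting $A_r$ and commuting $B_r$, they described the L.S.D. by a system of $2K$ equations. Related systems appear in Liu, Aue and Paul (2015) and Mei, Wang and Yao (2023). Since then, Deitmar (2026) has obtained deterministic equivalents for a closely related model without commutativity, and Hazarika and Paul (2026) have proved a CLT for linear spectral statistics.

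These results compute the spectrum from the model. Their statistical purpose lies in the other direction, and Hazarika and Paul (2025) raise the problem of determining $K$. They observe that the L.S.D. is that of a separable model when the $A_r$ are proportional to each other and so are the $B_r$. In that case the covariance is itself separable. One might expect a truly non-separable covariance to leave a trace in $S_n$.

We show that a large class of models leaves no such trace. Let $x_1,\dots,x_n$ be independent centered Gaussian vectors of dimension $p<n$, with covariances $\Sigma_1\le\dots\le\Sigma_n$ in the Loewner order. These matrices need not commute. Our main result is that there is a random matrix $M$, independent of a standard Gaussian $p\times n$ matrix $Z$, such that

$$\sum_{j=1}^nx_jx_j^*\ \overset d=\ M^{1/2}ZZ^*M^{1/2}. \tag{1.2}$$

This is an exact identity for the whole matrix, including its eigenvectors. It covers (1.1) for every $K$ and all $A_r$, provided that the $B_r$ commute and their eigenvalues increase together. One example is an arbitrary separable signal observed in temporally white noise with an arbitrary spatial covariance.

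There are three main consequences.

1. No procedure based on $S_n$ can certify that $K\ge2$ in such a model, at any sample size $n>p$.
2. The law defined by the $2K$ equations is an ordinary Marchenko–Pastur law, for a suitable population spectrum.
3. The L.S.D. is also of this form for stationary processes whose power decreases with frequency. These include all superpositions of positively correlated AR(1) and fractionally integrated components.

The ordering is the right hypothesis. For complex square data and commuting $B_r$, (1.2) holds for all choices of the $A_r$ if and only if the eigenvalues of the $B_r$ are similarly ordered.

Some cases of (1.2) are classical. For $p=1$, $M$ is a Dirichlet average of the variances (Carlson, 1977). For proportional covariances, $M$ comes from a corner of a randomly rotated diagonal matrix. Such corners are described by the integral of Dixon (1905) and Anderson (1991); see Neretin (2003) and Olshanski (2013). For two groups of at least $p$ observations each, (1.2) can be read off Euler's matrix beta integral (Muirhead, 1982, Section 7.4). These arguments need rotational symmetry or many repetitions of one covariance, and a general chain has neither. Sums of Wishart matrices with unequal covariances are usually treated by approximation (Tan and Gupta, 1983; Bailly et al., 2026) or, for two summands, by hypergeometric functions (Kumar, 2014).

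Two further sources should be credited. Hoff (2016) proved impossibility results for detecting row dependence within the separable model, and part (b) of Corollary 4.1 uses his device of averaging over an unknown eigenbasis. Our ordering hypothesis was suggested by the monotone column permanent theorem of Brändén, Haglund, Visontai and Wagner (2011). For $p=n$ and diagonal $\Sigma_j$, (1.2) forces $\mathbb E\det(zI+M)$ to be a multiple of the permanent that they prove to be real-rooted. Their theorem is not used below.

Section 2 lists the known results that we need, and Section 3 sets up the model. Section 4 states and proves the main result, Theorem 4.1. Section 5 treats the L.S.D. and Section 6 gives examples. Section 7 covers stationary processes, and Section 8 contains the converses. Three proofs are deferred to the appendices.

## 2 Some established results

We work over $\mathbb F=\mathbb R$, with $\beta=1$, or $\mathbb F=\mathbb C$, with $\beta=2$. Let $\mathbb S_p$ be the space of self-adjoint $p\times p$ matrices over $\mathbb F$, with Lebesgue measure $dM=\prod_{k\le l}dM_{kl}$. We write $F^A$ for the empirical spectral distribution of $A$, $L$ for the Lévy distance, and $[n]=\{1,\dots,n\}$.

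The first result is Theorem 4.1 and Corollary 4.1 of Hazarika and Paul (2025).

**Theorem 2.1.** *In (1.1), let $p/n\to c\in(0,\infty)$. Let the innovations be independent and standardized, with uniformly bounded moments of some order greater than 2. Suppose that the $A_r$ commute, that the $B_r$ commute, and that their normalized traces are bounded. Suppose that the empirical laws of their joint eigenvalues converge to laws $H$ and $G$ on $\mathbb R_+^K$, with no marginal equal to $\delta_0$. Then $F^{S_n}$ converges a.s. to a law $F_{c,H,G}$ whose Stieltjes transform $s$ satisfies*

$$s=\int\frac{dH(\lambda)}{-z(1+\lambda^Tg)},\qquad h=\int\frac{\lambda\,dH(\lambda)}{-z(1+\lambda^Tg)},\qquad g=\int\frac{\theta\,dG(\theta)}{-z(1+c\,\theta^Th)}. \tag{2.1}$$

*The coordinates of $h(z)$ and $g(z)$ are Stieltjes transforms of finite measures on $\mathbb R_+$.*

The next result is from Silverstein (1995) and Silverstein and Choi (1995).

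**Theorem 2.2.** *Let $Z$ be a standard Gaussian $p\times n$ matrix with $p/n\to c$. Let $D_n\ge0$ be non-random, with $F^{D_n}$ converging to a probability law $P$. Then $\frac1nD_n^{1/2}ZZ^*D_n^{1/2}$ has an L.S.D., denoted $\mathrm{MP}(c,P)$, whose Stieltjes transform satisfies*

$$s=\int\frac{dP(x)}{x(1-c-czs)-z}. \tag{2.2}$$

*This law determines $P$. On $(0,\infty)$ it has a continuous density, which is analytic wherever it is positive.*

For $n\ge p$, let $V=[v_1,\dots,v_n]$ be uniformly distributed on $\{V\in\mathbb F^{p\times n}:VV^*=I_p\}$. The polar integration formula (Muirhead, 1982, Chapter 2; Forrester, 2010, Chapter 3) states that

$$\pi^{-\beta np/2}\int_{\mathbb F^{p\times n}}f(Y)\,dY=\frac1{\Gamma_p(\beta n/2)}\int_{T>0}\mathbb Ef(T^{1/2}V)\,(\det T)^{\frac\beta2(n-p+1)-1}\,dT, \tag{2.3}$$

where $\Gamma_p(a)=\pi^{\beta p(p-1)/4}\prod_{k=0}^{p-1}\Gamma(a-\beta k/2)$.

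Finally, we use Corollary A.42 of Bai and Silverstein (2010) and the inequality of Powers and Størmer (1970). For $p\times n$ matrices $X,Y$ and p.s.d. matrices $C,C'$, they read

$$L^4\big(F^{XX^*/n},F^{YY^*/n}\big)\le\frac{2(\|X\|_F^2+\|Y\|_F^2)\|X-Y\|_F^2}{(np)^2},\qquad\|C^{1/2}-C'^{1/2}\|_F^2\le\|C-C'\|_*, \tag{2.4}$$

where $\|\cdot\|_*$ is the nuclear norm.

## 3 Model and preliminaries

For $A\in\mathbb S_p$, let $a_1(A)\le\dots\le a_p(A)$ be its eigenvalues, and let $\operatorname{ind}(A)$ be the number of negative ones. Gaussian vectors are centered, and circular when $\mathbb F=\mathbb C$. Innovations are standard Gaussian unless stated otherwise. A *chain* is a totally ordered set, for the Loewner order on $\mathbb S_p$ or the coordinatewise order on $\mathbb R^K$. Put

$$N_p=p+1\ \text{ if }\mathbb F=\mathbb R,\qquad N_p=p\ \text{ if }\mathbb F=\mathbb C.$$

This is the value of $n$ at which the determinant disappears from (2.3).

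Suppose that the $B_r$ in (1.1) commute, with common eigenbasis $Q$ and joint eigenvalues $\theta_1,\dots,\theta_n\in\mathbb R_+^K$. Since $Z_rQ\overset d=Z_r$, the columns of $XQ$ are independent, with covariances

$$\Sigma_j=\sum_{r=1}^K\theta_j^{(r)}A_r. \tag{3.1}$$

Replacing $X$ by $XQ$ does not change $S_n$.

**Definition 3.1.** A Gaussian matrix $X$ is *ordered* if, for some non-random unitary $Q$ over $\mathbb F$, the columns of $XQ$ are independent and their covariances form a chain.

By (3.1), if the $\theta_j$ form a chain, then (1.1) is ordered for every choice of $A_1,\dots,A_K$.

**Definition 3.2.** Let $x_j\sim N(0,\Sigma_j)$, $j\in[n]$, be independent. A random p.s.d. matrix $M$ is a *mixing matrix* for $(\Sigma_j)$ if (1.2) holds with $Z$ independent of $M$.

For $T\ge0$ and $V$ as in (2.3), define

$$q(T,V)=\sum_{j=1}^nv_j^*T^{1/2}\Sigma_jT^{1/2}v_j .$$

**Lemma 3.1.** *Let $n\ge p$. A random p.s.d. matrix $M$ is a mixing matrix for $(\Sigma_j)$ if and only if*

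$$\operatorname{tr}(TM)\overset d=q(T,V)\quad\text{for every }T>0. \tag{3.2}$$

*In that case the following hold.*

1. *The law of $M$ is unique and compactly supported.*
2. *For non-random $C\ge0$, $M+C$ is a mixing matrix for $(\Sigma_j+C)$.*
3. *A principal submatrix of $M$ is a mixing matrix for the corresponding submatrices of the $\Sigma_j$.*

*Proof.* Let $\Theta>0$, and let $Y$ have i.i.d. columns $y_j\sim N(0,\Theta)$. The Laplace transforms at $\beta\Theta/2$ of the two sides of (1.2) are

$$\prod_j\det(I+\Theta\Sigma_j)^{-\beta/2}=\mathbb Ee^{-\frac\beta2\sum_jy_j^*\Sigma_jy_j}\qquad\text{and}\qquad\mathbb E\det(I+\Theta M)^{-\beta n/2}=\mathbb Ee^{-\frac\beta2\operatorname{tr}(MYY^*)} .$$

By (2.3), their difference is a non-zero multiple of the Laplace transform, at $\beta\Theta^{-1}/2$, of the function

$$T\mapsto(\det T)^{\frac\beta2(n-p+1)-1}\Big[\mathbb Ee^{-\frac\beta2q(T,V)}-\mathbb Ee^{-\frac\beta2\operatorname{tr}(TM)}\Big].$$

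The bracket is bounded and continuous. So (1.2) holds if and only if the bracket vanishes for all $T>0$. Both exponents are homogeneous of degree one in $T$, so this is equivalent to (3.2).

Relation (3.2) determines the Laplace transform of $M$, and for $T=I$ it bounds $\operatorname{tr}M$. This proves (1). Since $VV^*=I$, adding $C$ to each $\Sigma_j$ adds $\operatorname{tr}(TC)$ to $q$, which proves (2). Part (3) follows by taking submatrices in (1.2). ∎

## 4 Exact representation under ordering of the covariances

**Theorem 4.1.** *Assume that*

- **O1** $\ n\ge N_p$, *and*
- **O2** $\ 0\le\Sigma_1\le\Sigma_2\le\dots\le\Sigma_n$ *in* $\mathbb S_p$.

*Then $(\Sigma_j)$ has a mixing matrix $M$, unique in law. Almost surely, $M$ interlaces the chain, in the sense that*

$$a_k(M-\Sigma_k)\ \ge\ 0\ \ge\ a_k(M-\Sigma_{k+n-p}),\qquad k\in[p]. \tag{4.1}$$

*In particular, $\Sigma_1\le M\le\Sigma_n$.*

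**Corollary 4.1 (Testing for $K$).** *Let $n\ge N_p$. Let $\varphi:\mathbb F^{p\times n}\to[0,1]$ be a test with $\mathbb E\varphi(\Sigma^{1/2}Z)\le\alpha$ for all $\Sigma\ge0$. This includes every level $\alpha$ test of the hypothesis $K=1$. Let $X$ be ordered.*

*(a) If $\varphi$ depends on the data only through $S_n$, then $\mathbb E\varphi(X)\le\alpha$.*

*(b) For any $\varphi$, there is a unitary $Q$ with $\mathbb E\varphi(XQ)\le\alpha$.*

*Proof.* For (a), condition on $M$ in (1.2). For (b), let $Q$ be Haar distributed and independent of $X$. The matrices $XQ$ and $M^{1/2}Z$ are right invariant, and their Gram matrices have the same law. Hence $XQ\overset d=M^{1/2}Z$, and the average of $\mathbb E\varphi(XQ)$ over $Q$ is at most $\alpha$. ∎

In (1.1), passing from $X$ to $XQ$ only changes the eigenbasis of the $B_r$. To detect $K\ge2$ in an ordered model, a procedure must therefore use information about that basis, as lagged autocovariances do.

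For real data with $n=p+1$, the law of $M$ has an explicit density. Define

$$f(M)=\prod_{j=1}^{p+1}\frac{\mathbf 1\{\operatorname{ind}(M-\Sigma_j)=j-1\}}{|\det(M-\Sigma_j)|^{1/2}}. \tag{4.2}$$

**Theorem 4.2 (Dixon–Anderson integral with matrix nodes).** *For all real symmetric $p\times p$ matrices $\Sigma_1<\dots<\Sigma_{p+1}$,*

$$\int_{\mathbb S_p}f(M)\,dM=\frac{\pi^{p(p+1)/2}}{\Gamma_p\big(\frac{p+1}2\big)}.$$

*If $\Sigma_1\ge0$, the mixing matrix has density proportional to $f$.*

The proof is in Appendix A. When the $\Sigma_j$ are scalar matrices, passing to eigenvalues gives the Dixon–Anderson integral with all exponents equal to $-1/2$.

**Remark 4.1.** Theorem 4.1 fails for $2\le n<p$. Take $\Sigma_1=0$ and $\Sigma_2=\dots=\Sigma_n=I$. Comparing ranks in (1.2) gives $\operatorname{rank}M=n-1$. Comparing the tails of quadratic forms gives $M\le I$. Thus $\operatorname{tr}M\le n-1$, whereas taking expectations gives $\mathbb E\operatorname{tr}M=p(n-1)/n>n-1$. So for $n\ge2$, **O1** is sharp for complex data. For real data, the case $n=p$ is left open.

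### 4.1 Sketch of the proof

We first work under two extra assumptions, which are removed in Section 4.3.

- **A1** $\ n=N_p$.
- **A2** $\ \Sigma_{j+1}-\Sigma_j\ge2\epsilon I$ for all $j<n$, for some $\epsilon>0$.

By Lemma 3.1, we need a probability measure whose Fourier transform is prescribed on the cone $\{T>0\}$. The difficulty is positivity. There are three steps.

1. To each $\Sigma_j$ we attach a function $\psi_j$ whose Fourier transform is carried by p.s.d. matrices of rank one. We set $\Phi=\prod_j\Re\psi_j$.
2. Each factor may change sign. However, the eigenvalues of $M-\Sigma_j$ decrease with $j$ and there are only $p$ of them. A pigeonhole argument then shows that $\Phi$ is non-negative and compactly supported.
3. When the product is expanded, only $\prod_j\psi_j$ contributes frequencies in the cone. Its Fourier transform is a smoothed version of the required one.

### 4.2 Existence of a mixing matrix under A1–A2

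Let $\rho$ be a smooth probability density supported in $(-\epsilon,\epsilon)$, and put $\hat\rho(\tau)=\int e^{-i\tau t}\rho(t)\,dt$. For $A,M\in\mathbb S_p$, define

$$\psi(A)=\frac{e^{-i\pi\beta p/4}}{\pi^{\beta p/2}}\int_{\mathbb F^p}e^{iy^*Ay}\hat\rho(|y|^2)\,dy,\qquad\psi_j(M)=i^{\beta j-1}\psi(M-\Sigma_j),\qquad\Phi=\prod_{j=1}^n\Re\psi_j. \tag{4.3}$$

Since $\hat\rho$ decays rapidly, these functions are bounded and continuous.

**Lemma 4.1.** *Let $A$ have distinct eigenvalues $a_1<\dots<a_p$. Then*

$$\psi(A)=\int\frac{i^{-\operatorname{ind}(A-tI)}}{|\det(A-tI)|^{1/2}}\,\rho(t)\,dt\qquad\text{if }\mathbb F=\mathbb R, \tag{4.4}$$

$$\Re\big(i\psi(A)\big)=\pi\sum_{k=1}^p\frac{(-1)^{k-1}\rho(a_k)}{\prod_{l\ne k}|a_l-a_k|}\qquad\text{if }\mathbb F=\mathbb C. \tag{4.5}$$

*Proof.* Insert the factor $e^{-\eta|y|^2}$ in (4.3), apply Fubini's theorem, and evaluate the Gaussian integral. Since $\eta-i(a-t)=e^{-i\pi/2}(a-t+i\eta)$, we obtain

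$$\psi(A)=\lim_{\eta\downarrow0}\int\rho(t)\prod_{k=1}^p(a_k-t+i\eta)^{-\beta/2}\,dt,$$

with principal branches. For $\beta=1$ the singularities are integrable, and dominated convergence gives (4.4). For $\beta=2$, expand the product in partial fractions as

$$\sum_k\frac1{a_k-t+i\eta}\prod_{l\ne k}\frac1{a_l-a_k}.$$

The imaginary part of $\int\rho(t)(a_k-t+i\eta)^{-1}dt$ tends to $-\pi\rho(a_k)$. Since $\Re(i\psi)=-\Im\psi$, this gives (4.5). ∎

For $t\in\mathbb R^{p+1}$, let $f_t$ denote the function (4.2) with $\Sigma_j+t_jI$ in place of $\Sigma_j$.

**Lemma 4.2 (Positivity).** *Under **A1–A2**, $\Phi\ge0$. Moreover, $\Phi$ vanishes outside the compact set*

$$\big\{M:\ a_k(M-\Sigma_k)\ge-\epsilon\ \text{ and }\ a_k(M-\Sigma_{k+n-p})\le\epsilon\ \text{ for all }k\in[p]\big\}. \tag{4.6}$$

*If $\mathbb F=\mathbb R$, then in addition $\prod_j\Im\psi_j\equiv0$, and for almost every $M$,*

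$$\Phi(M)=\int f_t(M)\prod_j\rho(t_j)\,dt. \tag{4.7}$$

*Proof.* On (4.6) we have $\Sigma_1-\epsilon I\le M\le\Sigma_n+\epsilon I$, so the set is compact. The matrices $M$ for which every $M-\Sigma_j$ has distinct eigenvalues form a dense set of full measure. By continuity, it suffices to consider them.

*Complex case, $n=p$.* Here $\Re\psi_j(M)=(-1)^{j-1}\Re(i\psi(M-\Sigma_j))$. By (4.5), $\Phi(M)$ is a sum over $(k_1,\dots,k_p)\in[p]^p$. The corresponding term is a positive multiple of

$$\prod_j(-1)^{j-k_j}\rho\big(a_{k_j}(M-\Sigma_j)\big).$$

If it is non-zero, then $|a_{k_j}(M-\Sigma_j)|<\epsilon$ for all $j$. By **A2** and Weyl's inequality, $a_{k_j}(M-\Sigma_{j+1})<-\epsilon$, and so $k_{j+1}>k_j$. A strictly increasing sequence of length $p$ in $[p]$ must be $k_j=j$. Hence the term is positive and $M$ lies in (4.6).

*Real case, $n=p+1$.* For $t\in(-\epsilon,\epsilon)^n$, put $k_j=\operatorname{ind}(M-\Sigma_j-t_jI)$. By **A2**,

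$$0\le k_1\le\dots\le k_{p+1}\le p.$$

By (4.4),

$$\Phi(M)=\int\prod_j\frac{\Re(i^{\,j-1-k_j})\,\rho(t_j)}{|\det(M-\Sigma_j-t_jI)|^{1/2}}\,dt.$$

The integrand vanishes unless $k_j\equiv j-1\pmod2$ for every $j$. In that case consecutive $k_j$ are different, which forces $k_j=j-1$. This proves (4.7), and with it the claims on sign and support.

The same formula holds for $\prod_j\Im\psi_j$, with $\Im$ in place of $\Re$. That integrand vanishes unless $k_j\equiv j\pmod 2$ for every $j$. Consecutive $k_j$ would again be different, giving $k_j=j-1$, which is a contradiction. ∎

**Lemma 4.3 (Fourier transform).** *Under **A1–A2**, for every $T\ge0$,*

$$\int e^{-i\operatorname{tr}(TM)}\Phi(M)\,dM=C_p\,\mathbb E\Big[e^{-iq(T,V)}\prod_{j=1}^n\hat\rho(v_j^*Tv_j)\Big],\qquad C_p=\frac{\pi^{p+\beta p(p-1)/2}}{\Gamma_p(\beta n/2)}. \tag{4.8}$$

*Proof.* For $J\subset[n]$, put $\Psi_J=\prod_{j\notin J}\psi_j\prod_{j\in J}\overline{\psi_j}$. By (4.3),

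$$\Psi_J(M)=\int e^{i\operatorname{tr}(TM)}m_J(dT),$$

where $m_J$ is a finite complex measure carried by matrices of the form $\sum_{j\notin J}y_jy_j^*-\sum_{j\in J}y_jy_j^*$. If $n-|J|<p$, no such matrix is positive definite. In that case $m_J$ vanishes on the open cone $\{T>0\}$.

In the complex case, $\Phi=2^{-p}\sum_J\Psi_J$, and $n-|J|<p$ unless $J=\emptyset$. In the real case, Lemma 4.2 gives

$$\sum_J(-1)^{|J|}\Psi_J=(2i)^n\prod_j\Im\psi_j=0.$$

Adding this to $\sum_J\Psi_J=2^{p+1}\Phi$ gives $\Phi=2^{-p}\sum_{|J|\text{ even}}\Psi_J$. In this sum too, $n-|J|<p$ unless $J=\emptyset$. So in both cases $\Phi(M)=\int e^{i\operatorname{tr}(TM)}m(dT)$, for a finite complex measure $m$ that equals $2^{-p}m_\emptyset$ on the open cone.

The constant phases in $\Psi_\emptyset$ cancel, because $\sum_{j\le n}(\beta j-1)=\beta np/2$ when $n=N_p$. Thus $m_\emptyset$ is the image under $Y\mapsto YY^*$ of

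$$\pi^{-\beta np/2}\prod_je^{-iy_j^*\Sigma_jy_j}\hat\rho(|y_j|^2)\,dY.$$

By (2.3) and **A1**, its density on the open cone is the expectation in (4.8) divided by $\Gamma_p(\beta n/2)$.

On the other hand, $\Phi$ is integrable by Lemma 4.2. By Fourier inversion, $m$ has the continuous density

$$(2\pi)^{-p}\pi^{-\beta p(p-1)/2}\int e^{-i\operatorname{tr}(TM)}\Phi(M)\,dM.$$

The constant reflects the factor 2 that off-diagonal entries carry in $\operatorname{tr}(TM)$. Comparing the two densities proves (4.8) for $T>0$. Continuity extends it to $T\ge0$. ∎

*Proof of Theorem 4.1 under **A1–A2**.* By Lemma 4.2 and the case $T=0$ of (4.8), $\nu_\epsilon=C_p^{-1}\Phi\,dM$ is a probability measure on the set (4.6). Assumption **A2** persists as $\epsilon\downarrow0$. Let $M$ be distributed according to a weak limit point of $\nu_\epsilon$. Then $M$ satisfies (4.1), so $M\ge\Sigma_1\ge0$.

We have $|\hat\rho|\le1$ and $\hat\rho\to1$ pointwise. So (4.8) gives

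$$\mathbb Ee^{-i\operatorname{tr}(TM)}=\mathbb Ee^{-iq(T,V)}\qquad\text{for all }T\ge0.$$

Rescaling $T$ and taking conjugates yields (3.2). Lemma 3.1 completes the proof. ∎

### 4.3 Existence under general conditions

*Step 1: removing **A2**.* Let $n=N_p$. For $\delta>0$, the chain $(\Sigma_j+j\delta I)$ has a mixing matrix. By (4.1), these matrices stay bounded as $\delta\downarrow0$. Relations (3.2) and (4.1) pass to any weak limit point.

*Step 2: removing **A1**.* Let $n>N_p$, and choose $d>p$ with $N_d=n$. By Step 1, the chain $\tilde\Sigma_j=\Sigma_j\oplus0$ in $\mathbb S_d$ has a mixing matrix $\tilde M$. By Lemma 3.1, its upper left $p\times p$ block $M$ is a mixing matrix for $(\Sigma_j)$. Cauchy interlacing gives

$$a_k(M-\Sigma_k)\ge a_k(\tilde M-\tilde\Sigma_k)\ge0,\qquad a_k(M-\Sigma_{k+n-p})\le a_{k+d-p}(\tilde M-\tilde\Sigma_{k+n-p})\le0.$$

This proves Theorem 4.1. ∎

## 5 A few consequences for the L.S.D.

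We state the results for $c\le1$. For $c>1$, apply them to $X^*$. The first one places no bound on $K$ and requires no commutativity of the $A_r$.

**Theorem 5.1.** *Let $p/n\to c\in(0,1]$, and suppose that for each $n$, either $X$ or $X^*$ is ordered. If $F^{S_n}$ converges weakly in probability to a non-random law $F$, then $F=\mathrm{MP}(c,P)$ for a unique probability law $P$ on $\mathbb R_+$.*

*Proof.* Put $N=\max(p,n)+1$, so that $N/n\to1$. We claim that the eigenvalues of $XX^*$ have the law of those of $D^{1/2}ZZ^*D^{1/2}$. Here $Z$ is standard Gaussian of size $p\times N$, and $D\ge0$ is an independent random diagonal matrix.

If $X$ is ordered, add $N-n$ zero columns. The covariances still form a chain, so Theorem 4.1 applies. Take $D$ to contain the eigenvalues of $M$.

If $X^*$ is ordered, add $N-p$ zero columns to $X^*$. The resulting $n\times n$ mixing matrix $M$ has rank at most $p$, because $X^*X$ does and $N>n$. Take $D$ to contain the non-zero eigenvalues of $M$, completed by zeros. In both cases, the claim follows from rotational invariance.

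Now $\mathbb EL(F^{S_n},F)\to0$. Conditioning on $D$, we find non-random matrices $D_n$ such that the spectral distribution of $R_n=\frac1nD_n^{1/2}ZZ^*D_n^{1/2}$ tends to $F$ in probability.

The sequence $F^{D_n}$ is tight. Otherwise there is $\delta\in(0,1)$ such that, along a subsequence, the $\lceil\delta p\rceil$ largest entries of $D_n$ tend to infinity. The corresponding principal submatrix of $\frac1nZZ^*$ has smallest eigenvalue tending to $(1-\sqrt{\delta c})^2>0$ (Bai and Yin, 1993). By interlacing, a fraction $\delta$ of the eigenvalues of $R_n$ would then tend to infinity, which is impossible.

Let $P$ be a limit point of $F^{D_n}$. Theorem 2.2 gives $F=\mathrm{MP}(c,P)$ and the uniqueness of $P$. ∎

Every separable model is ordered. So for $c\le1$, the L.S.D.s of separable models are exactly the laws $\mathrm{MP}(c,P)$.

**Corollary 5.1.** *In Theorem 2.1, with innovations that need not be Gaussian, suppose that $G$ or $H$ is supported on a chain. Then $F_{c,H,G}$ is the L.S.D. of a separable model. If $c\le1$, it equals $\mathrm{MP}(c,P)$ for a unique $P$. For every $c$, it has a continuous density on $(0,\infty)$, analytic wherever it is positive.*

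*Proof.* The limit depends only on $(c,H,G)$. We may therefore use Gaussian innovations and diagonal $A_r,B_r$ whose joint eigenvalues are i.i.d. samples from $H$ and $G$. These laws have finite means by Fatou's lemma, so almost every such sample satisfies the hypotheses of Theorem 2.1. By (3.1), $X$ or $X^*$ is ordered. Apply Theorems 5.1 and 2.2. ∎

The law $P$ is related to $H$ and $G$ by the following equations.

**Lemma 5.1.** *Suppose that $c\le1$ and $F_{c,H,G}=\mathrm{MP}(c,P)$. For all large $\zeta>0$, there are positive functions $U,W$ with $\int W\,dG=1$ such that*

$$\frac1{U(\lambda)}=\int(\zeta+\lambda^T\theta)W(\theta)\,dG(\theta),\qquad\frac1{W(\theta)}=1-c+c\int(\zeta+\lambda^T\theta)U(\lambda)\,dH(\lambda), \tag{5.1}$$

$$\int\frac{dP(x)}{\zeta+x}=\int U\,dH. \tag{5.2}$$

*Moreover, $W\to1$ pointwise as $\zeta\to\infty$.*

*Proof.* By continuity, (2.1) and (2.2) hold at $z=-1/t$ for $t>0$. Put $u=(1+\lambda^Tg)^{-1}$ and $w=(1+c\theta^Th)^{-1}$, and let $\bar u,\bar w$ be their means under $H$ and $G$. Then

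$$s=t\bar u,\qquad h=t\int\lambda u\,dH,\qquad g=t\int\theta w\,dG.$$

It follows that $1-\bar u=h^Tg/t$ and $1-\bar w=c\,h^Tg/t$. Hence $\bar w=1-c+c\bar u$, and (2.2) becomes $\bar u=\int(1+t\bar wx)^{-1}dP(x)$.

Setting $\zeta=1/(t\bar w)$, $U=u/\zeta$ and $W=w/\bar w$ gives (5.1) and (5.2). As $t\downarrow0$, we have $h\to0$. So $W\to1$, while $\zeta$ tends continuously to infinity. ∎

## 6 A few special cases

The following statements are direct applications of (3.1), Theorem 4.1 and Theorem 5.1.

**Corollary 6.1 (Signal plus noise).** *Let $X=A_1^{1/2}Z_1B^{1/2}+A_2^{1/2}Z_2$, with arbitrary p.s.d. $A_1,A_2,B$ and $n\ge N_p$. Then $XX^*$ is a Wishart mixture as in (1.2).*

Here $\theta_j=(a_j(B),1)$, and these points form a chain. The covariance is non-separable whenever $B$ is not scalar and $A_1,A_2$ are linearly independent.

**Corollary 6.2 (Any number of components).** *Let $B_r=\phi_r(B)$, where $B$ is self-adjoint and the functions $\phi_r$ are non-negative and non-decreasing. If $n\ge N_p$, then $XX^*$ in (1.1) is a Wishart mixture for all $A_1,\dots,A_K$.*

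The spectrum of each $B_r$ can be prescribed freely here. If the $A_r$ are linearly independent and so are the $B_r$, the covariance is not a sum of fewer than $K$ Kronecker products.

**Corollary 6.3 (Monotone variance profiles).** *Let $X$ have independent Gaussian entries whose variances are non-decreasing along each row. If $p/n\to c\le1$, any L.S.D. of $S_n$ has the form $\mathrm{MP}(c,P)$.*

This includes triangular matrices, whose L.S.D. was found by Dykema and Haagerup (2004), and matrices shaped like Young diagrams.

**Corollary 6.4 (Several chains).** *Suppose that the $\theta_j$ can be split into $w$ chains, each with at least $N_p$ members. Then the law of $S_n$ is a mixture of the laws of $S_n$ under models (1.1) with $w$ components.*

To see this, apply Theorem 4.1 to each chain. The new spatial matrices are the $w$ mixing matrices, and the new temporal matrices are the projections onto the $w$ groups of columns.

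## 7 Relaxing commutativity: stationary processes

For a stationary process the temporal matrices are Toeplitz, and in general they do not commute. The conclusion of Theorem 5.1 still holds. Let the columns of $X$ be consecutive values of a real stationary Gaussian process with

$$\mathbb E\,x_{t+k}x_t^T=\frac1\pi\int_0^\pi\cos(k\omega)\,\mathbf f_n(\omega)\,d\omega,$$

where $\mathbf f_n$ is integrable and takes real p.s.d. values.

**Theorem 7.1.** *Let $p/n\to c\le1$, and assume that*

- **C1** $\ \mathbf f_n$ *is non-increasing on $(0,\pi]$ in the Loewner order, and*
- **C2** $\ \lim_{\delta\downarrow0}\limsup_n\int_0^\delta\frac1p\operatorname{tr}\mathbf f_n(\omega)\,d\omega=0$.

*If $F^{S_n}$ converges weakly in probability to a non-random law $F$, then $F=\mathrm{MP}(c,P)$ for a unique $P$.*

*Proof.* For real $\phi\in L^1[0,\pi]$, let $\mathcal T_n(\phi)$ be the $n\times n$ matrix with entries $\frac1\pi\int_0^\pi\cos((k-l)\omega)\phi(\omega)\,d\omega$. Let $\phi_j$ be the mean of $\phi$ on $[(j-1)\pi/n,\,j\pi/n]$. Define

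$$\mathcal C_n(\phi)=\sum_{j=1}^n\phi_je_je_j^T,\qquad e_j=\sqrt{\tfrac2{n+1}}\Big(\sin\tfrac{jk\pi}{n+1}\Big)_{k\in[n]}.$$

Both maps preserve positivity and give matrices of trace $\frac n\pi\int\phi$. Therefore

$$\Delta_n(\phi):=\tfrac1n\|\mathcal T_n(\phi)-\mathcal C_n(\phi)\|_*\le\tfrac2\pi\|\phi\|_{L^1}. \tag{7.1}$$

The $e_j$ form an orthonormal eigenbasis of the tridiagonal matrix $\mathcal T_n(\cos)$, with eigenvalues $\cos\frac{j\pi}{n+1}$. For fixed $m$, the matrix $\mathcal T_n(\cos)^m$ differs from $\mathcal C_n(\cos^m)$ by $O(1/n)$ in operator norm. It differs from $\mathcal T_n(\cos^m)$ by a matrix of bounded rank and norm. Thus $\Delta_n(\cos^m)\to0$.

By (7.1) and density, $\Delta_n\to0$ uniformly on compact subsets of $L^1$. In particular, $\epsilon_n:=\sup_s\Delta_n(\mathbf 1_{[0,s]})\to0$.

By **C1**, $\mathbf f_n(\omega)=\int\mathbf 1_{[0,s]}(\omega)A(ds)$ almost everywhere, for a p.s.d. matrix-valued measure $A$ on $(0,\pi]$. The covariance of $\operatorname{vec}X$ is then $C=\int\mathcal T_n(\mathbf 1_{[0,s]})\otimes A(ds)$. Define $C'$ in the same way from $\mathcal C_n$, and let $Y$ be a Gaussian matrix with covariance $C'$. The vectors $Ye_j$ are independent, and their covariances are the means of $\mathbf f_n$ over consecutive intervals. Hence $Y$ is ordered.

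By (7.1) and **C2**,

$$\frac{\|C-C'\|_*}{np}\le\int\min\Big(\epsilon_n,\frac{2s}\pi\Big)\frac{\operatorname{tr}A(ds)}p=\frac2\pi\int_0^{\pi\epsilon_n/2}\frac{\operatorname{tr}\mathbf f_n(\omega)}p\,d\omega\longrightarrow0 .$$

Generate $X$ and $Y$ by applying $C^{1/2}$ and $C'^{1/2}$ to the same standard Gaussian vector. By (2.4), $\mathbb E\|X-Y\|_F^2=o(np)$. By **C1–C2**, $\mathbb E\|X\|_F^2=\mathbb E\|Y\|_F^2=O(np)$. Using (2.4) again, $F^{YY^*/n}\to F$ in probability. Theorem 5.1 now applies to $Y$. ∎

**Remark 7.1.** The conditions hold for $\mathbf f_n=\sum_r\phi_rA_r$, with fixed non-increasing spectral densities $\phi_r$ and arbitrary $A_r$ of bounded normalized trace. Examples of such $\phi_r$ are white noise, AR(1) with a positive coefficient, and ARFIMA$(0,d,0)$ with $0<d<1/2$. The conditions also hold for the vector autoregression $x_t=Rx_{t-1}+z_t$, when $R$ is symmetric and $0\le R\le r_0I$ for a fixed $r_0<1$.

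## 8 Necessity of the ordering

The first converse identifies the commuting temporal structures for which (1.2) holds whatever the spatial matrices are.

**Theorem 8.1.** *Let $\mathbb F=\mathbb C$ and $p=n$. Let $B_1,\dots,B_K$ commute, with joint eigenvalues $\theta_1,\dots,\theta_n$. Then $XX^*$ in (1.1) is a Wishart mixture as in (1.2) for every choice of $A_1,\dots,A_K$ if and only if the $\theta_j$ form a chain.*

The proof is in Appendix B. The second converse shows that a single incomparable pair can be visible in the limit.

**Theorem 8.2.** *Let $\theta_+,\theta_-\in(0,\infty)^K$ be incomparable, and let $G=\frac12(\delta_{\theta_+}+\delta_{\theta_-})$. For every $c\in(0,\infty)$, there is a two-point law $H$ such that $F_{c,H,G}$ is not the L.S.D. of any separable model with ratio $c$.*

The proof is in Appendix C. Together with Corollary 5.1, it gives a characterization. For a closed set $E\subset\mathbb R^K$ contained in $(0,\infty)^K$, all the laws $F_{c,H,G}$ with $G$ supported in $E$ are separable L.S.D.s if and only if $E$ is a chain. Neither converse asserts that every individual unordered model can be detected.

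## References

Anderson, G. W. (1991): A short proof of Selberg's generalized beta formula. *Forum Math.* **3**, 415–417.

Bai, Z. and Silverstein, J. W. (2010): *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

Bai, Z. D. and Yin, Y. Q. (1993): Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* **21**, 1275–1294.

Bailly, G., Gaunt, R. E., Ouimet, F., Richards, D. and von Sachs, R. (2026): Stein's method for the Wishart distribution. arXiv:2606.04859.

Brändén, P., Haglund, J., Visontai, M. and Wagner, D. G. (2011): Proof of the monotone column permanent conjecture. In *Notions of Positivity and the Geometry of Polynomials*. Birkhäuser. arXiv:1010.2565.

Carlson, B. C. (1977): *Special Functions of Applied Mathematics*. Academic Press.

Couillet, R. and Hachem, W. (2014): Analysis of the limiting spectral measure of large random matrices of the separable covariance type. *Random Matrices Theory Appl.* **3**. arXiv:1310.8094.

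Deitmar, B. (2026): Spectral approximation for the separable covariance mixture model. arXiv:2604.18181.

Dixon, A. L. (1905): Generalization of Legendre's formula $KE'-(K-E)K'=\frac12\pi$. *Proc. London Math. Soc.* (2) **3**, 206–224.

Dykema, K. and Haagerup, U. (2004): DT-operators and decomposability of Voiculescu's circular operator. *Amer. J. Math.* **126**, 121–189.

Forrester, P. J. (2010): *Log-Gases and Random Matrices*. Princeton University Press.

Hazarika, J. and Paul, D. (2025): L.S.D. of sample covariances of superposition of matrices with separable covariance structure. arXiv:2507.18505.

Hazarika, J. and Paul, D. (2026): CLT for linear spectral statistics of sample covariances of superimposition of separable covariance components. arXiv:2611.34323.

Hoff, P. D. (2016): Limitations on detecting row covariance in the presence of column covariance. *J. Multivariate Anal.* **152**. arXiv:1512.09020.

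Kumar, S. (2014): Eigenvalue statistics for the sum of two complex Wishart matrices. arXiv:1406.6638.

Liu, H., Aue, A. and Paul, D. (2015): On the Marčenko–Pastur law for linear time series. *Ann. Statist.* **43**, 675–712.

Mei, T., Wang, C. and Yao, J. (2023): On singular values of data matrices with general independent columns. *Ann. Statist.* **51**. arXiv:2108.06677.

Muirhead, R. J. (1982): *Aspects of Multivariate Statistical Theory*. Wiley.

Neretin, Yu. A. (2003): Rayleigh triangles and non-matrix interpolation of matrix beta-integrals. arXiv:math/0301070.

Olshanski, G. (2013): Projections of orbital measures, Gelfand–Tsetlin polytopes, and splines. *J. Lie Theory* **23**, 1011–1022.

Paul, D. and Silverstein, J. W. (2009): No eigenvalues outside the support of the limiting empirical spectral distribution of a separable covariance matrix. *J. Multivariate Anal.* **100**, 37–57.

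Powers, R. T. and Størmer, E. (1970): Free states of the canonical anticommutation relations. *Comm. Math. Phys.* **16**, 1–33.

Silverstein, J. W. (1995): Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* **55**, 331–339.

Silverstein, J. W. and Choi, S.-I. (1995): Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* **54**, 295–309.

Tan, W. Y. and Gupta, R. P. (1983): On approximating a linear combination of central Wishart matrices with positive coefficients. *Comm. Statist. Theory Methods* **12**, 2589–2600.

Zhang, L. (2006): *Spectral Analysis of Large Dimensional Random Matrices*. PhD thesis, National University of Singapore.

## Appendix A. Proof of Theorem 4.2

By translation, we may assume that $\Sigma_1\ge0$. We claim that $f_t\to f$ in $L^1$ as $t\to0$. Given this, (4.7) shows that $\Phi\to f$ in $L^1$ as $\epsilon\downarrow0$. Both assertions then follow from Section 4.2, since $\int\Phi=C_p$.

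For small $t$, the functions $f_t$ are supported in a fixed compact set. They converge to $f$ at every $M$ for which all the matrices $M-\Sigma_j$ are invertible. It therefore suffices to bound $\int f_t^{3/2}$ near each point $M_0$, uniformly for small $t$.

*Step 1.* The kernels $E_j=\ker(M_0-\Sigma_j)$ are linearly independent. Indeed, suppose that the quadratic form $M_0-\Sigma_{j-1}$ is negative semi-definite on $E_1+\dots+E_{j-1}$, as it is for $j=2$. Then $M_0-\Sigma_j$ is negative definite on this space, which therefore meets $E_j$ only at $0$. Moreover, $M_0-\Sigma_j$ is negative semi-definite on $E_1+\dots+E_j$. The claim follows by induction.

*Step 2.* Write $M-\Sigma_j-t_jI$ in blocks along $E_j\oplus E_j^\perp$. Near $(M_0,0)$ the second diagonal block is invertible. Let $s_j(M,t)$ be its Schur complement, which is a quadratic form on $E_j$. Then $|\det(M-\Sigma_j-t_jI)|$ is comparable to $|\det s_j(M,t)|$.

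At $(M_0,0)$, the derivative of $s_j$ in $M$ restricts a quadratic form to $E_j$. By Step 1, the derivative of $M\mapsto(s_1,\dots,s_{p+1})$ is onto. So the entries of the $s_j$ can be completed to local coordinates, with Jacobian bounded above and below uniformly for small $t$.

Finally, $|\det s|^{-3/4}$ is locally integrable on symmetric matrices of any size, as one sees by passing to eigenvalues. Fubini's theorem gives the required bound. ∎

## Appendix B. Proof of Theorem 8.1

Sufficiency is Theorem 4.1. For necessity, suppose that $\theta_1^{(r)}>\theta_2^{(r)}$ and $\theta_1^{(s)}<\theta_2^{(s)}$. Choose $\lambda\in\mathbb R_+^K$ near the $s$-th coordinate vector, so that $\lambda^T\theta_1<\lambda^T\theta_2$ and distinct $\theta_j$ give distinct values of $\lambda^T\theta_j$. Take

$$A_u=\operatorname{diag}(\mathbf 1_{\{u=r\}},\ \lambda_uI_{n-1}),\qquad u\in[K].$$

The distinct matrices among the $\Sigma_j$ then have the form $\Lambda_l=\operatorname{diag}(\alpha_l,b_lI_{n-1})$, with multiplicities $k_l$. The $b_l$ are distinct, $b_1<b_2$ and $\alpha_1>\alpha_2$. Suppose that there is a mixing matrix

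$$M=\begin{pmatrix}m&x^*\\x&M'\end{pmatrix}.$$

*Step 1: $\dim\ker(M-\Lambda_l)\ge k_l$ a.s.* Fix $J\subset[n]$ with $|J|>n-k_l$, and let $\det_J$ denote the corresponding principal minor. By Wick's formula, $\mathbb E[\det_J(XX^*)^2]$ is a polynomial $\Pi(\Sigma_1,\dots,\Sigma_n)$ in the column covariances. If $k_l$ of them are zero, then $XX^*$ has rank less than $|J|$. So $\Pi$ vanishes whenever $k_l$ arguments are zero and the others are p.s.d. Being a polynomial, it also vanishes when the others are arbitrary.

By Lemma 3.1, for every $C\ge0$,

$$\Pi(\Sigma_1+C,\dots,\Sigma_n+C)=\mathbb E\big[{\det}_J(ZZ^*)^2\big]\;\mathbb E\big[{\det}_J(M+C)^2\big].$$

Both sides are polynomials in $C$, so we may put $C=-\Lambda_l$. This gives $\det_J(M-\Lambda_l)=0$ a.s. As $J$ was arbitrary, the Hermitian matrix $M-\Lambda_l$ has rank at most $n-k_l$.

*Step 2: the spectrum of $M'$.* Let $D$ be the diagonal matrix that lists each $b_l$ exactly $k_l$ times. By Lemma 3.1, $M'\overset d=VDV^*$, where $V$ has size $(n-1)\times n$. This is the compression of $D$ to a uniformly random hyperplane. Cramer's rule gives

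$$\det(M'-\mu I)=\prod_l(b_l-\mu)^{k_l}\sum_l\frac{w_l}{b_l-\mu},$$

where $w$ has the Dirichlet law with parameters $(k_l)$. Thus $b_l$ has multiplicity exactly $k_l-1$ in $M'$. The other eigenvalues $\mu_i$ are the roots, all simple, of $\sum_lw_l/(b_l-\mu)=0$.

*Step 3: an inequality.* By Steps 1 and 2, the kernel of $M-\Lambda_l$ contains a vector of the form $(1,y)$. So

$$x=-(M'-b_lI)y\qquad\text{and}\qquad\alpha_l=m+x^*y.$$

In particular, $x$ is orthogonal to $\ker(M'-b_lI)$ for every $l$. Let $\xi_i$ be the coordinate of $x$ along a unit eigenvector for $\mu_i$. Then

$$\alpha_l=m+\sum_i\frac{|\xi_i|^2}{b_l-\mu_i}.$$

Multiply by $w_l/(b_l-\mu_k)$ and sum over $l$. The term with $m$ vanishes. By partial fractions, so do the terms with $i\ne k$. Hence, almost surely,

$$\sum_l\frac{w_l\alpha_l}{b_l-\mu_k}=|\xi_k|^2\sum_l\frac{w_l}{(b_l-\mu_k)^2}\ge0\qquad\text{for every }k. \tag{B.1}$$

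*Step 4: a contradiction.* Choose $\mu\in(b_1,b_2)$ different from all the $b_l$, and put

$$w^0=\frac{(\mu-b_1,\ b_2-\mu,\ 0,\dots,0)}{b_2-b_1}.$$

For these weights $\mu$ is a simple root, and the left side of (B.1) equals $(\alpha_2-\alpha_1)/(b_2-b_1)<0$. By continuity, (B.1) fails for all $w$ near $w^0$. This event has positive probability, which is a contradiction. ∎

## Appendix C. Proof of Theorem 8.2

The set $\{(\lambda^T\theta_+,\lambda^T\theta_-):\lambda\in(0,\infty)^K\}$ is a convex cone in the positive quadrant. Since $\theta_\pm$ are incomparable, it has points on both sides of the diagonal. It therefore contains a neighborhood of $(1,1)$.

First let $c\le1$, and fix $\kappa$ with $0<\kappa^2<c/2$. For small $\delta>0$, there are $\lambda_\pm\in(0,\infty)^K$ with

$$\lambda_d^T\theta_\sigma=1+\delta d(\sigma+\kappa),\qquad d,\sigma\in\{+1,-1\}.$$

Let $H$ be uniform on $\{\lambda_+,\lambda_-\}$. Suppose that $F_{c,H,G}$ is a separable L.S.D. By Theorem 5.1 it equals some $\mathrm{MP}(c,P)$, so Lemma 5.1 applies.

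Write $W(\theta_\sigma)=1+\eta\sigma$, $\xi=(\zeta+1)/\delta$ and $y=\eta+\kappa$. The first equation of (5.1) gives $1/U(\lambda_d)=\delta(\xi+dy)$. The second becomes

$$\frac{1-\eta\sigma}{1-\eta^2}=1-c+c\,\frac{\xi^2-(\sigma+\kappa)y}{\xi^2-y^2}.$$

Comparing the coefficients of $\sigma$ gives

$$\eta=\frac{cy(1-\eta^2)}{\xi^2-y^2}.$$

We know that $\eta\to0$ as $\xi\to\infty$. By the implicit function theorem, $\eta$ is an analytic function of $\xi^{-2}$ near $0$, and

$$y=\kappa+c\kappa\,\xi^{-2}+(c^2\kappa+c\kappa^3)\,\xi^{-4}+O(\xi^{-6}).$$

Let $\tilde P$ be the image of $P$ under $x\mapsto(x-1)/\delta$. By (5.2), for all large real $\xi$,

$$\int\frac{d\tilde P(x)}{\xi+x}=\frac\xi{\xi^2-y^2}.$$

The right side is holomorphic near infinity and real on the real axis. By Stieltjes inversion, $\tilde P$ has compact support. Expanding both sides gives its moments

$$\gamma_2=\kappa^2,\qquad\gamma_4=2c\kappa^2+\kappa^4,\qquad\gamma_6=3c^2\kappa^2+6c\kappa^4+\kappa^6.$$

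Therefore

$$\gamma_2\gamma_6-\gamma_4^2=c\kappa^4(2\kappa^2-c)<0,$$

which contradicts the Cauchy–Schwarz inequality.

For $c>1$, take $0<\kappa^2<1/(2c)$ and choose $\lambda_\pm$ with $\lambda_d^T\theta_\sigma=1+\delta\sigma(d+\kappa)$. The same argument then applies to $X^*$, whose ratio is $1/c$. ∎
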